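\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Convergence of Martingale Posteriors for Prior-Data Fitted Networks
using Sums of Uniform Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martingale posteriors equip prior-data fitted networks with uncertainty
estimates by repeatedly updating a predictive distribution. Nagler and
R\"ugamer showed that their updates converge and that the limit concentrates
around the initial distribution. We give a short, self-contained proof that
needs no theorem about martingales or exchangeability. A shift modulo one
expresses the accumulated updates as a conditional expectation of the
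difference of two sums of independent uniform variables. One tail bound then
yields the existence of the limit, its agreement with the long-run empirical
distribution, and its concentration. The original bound improves by a factor
of $\sqrt3$.
\end{abstract}

\section{Introduction}

A prior-data fitted network (PFN) turns a training set and a feature value into
a predictive distribution $P_0$ for the label. This output does not say how
uncertain its own mean or quantiles are. \citet{nagler2025} obtain that
information from a \emph{martingale posterior} \citep{fong2023}. They alternate
between drawing a label and updating the distribution with a Gaussian copula,
and use the law of the random limit $P_\infty$ as the posterior.

Their main result, Proposition 3.3, is a sub-Gaussian bound for
$P_\infty(y)-P_0(y)$. Its proof is brief because the work is delegated. The
limit comes from the theory of conditionally identically distributed sequences
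\citep{berti2004,fong2023}, and the tail estimate from a time-uniform
martingale inequality \citep{howard2020}.

In this article, both ingredients are replaced by an observation about uniform
variables: shifting each term of an iid uniform sequence modulo one, by an
amount determined by the past, gives another iid uniform sequence.

\paragraph{Contributions}
\begin{enumerate}
\item We represent the copula updates through sums of independent uniform
variables, whose moment generating function is explicit.
\item We derive the main result, including the existence and identification of
the limit, from this representation. The tools are completeness of $L^2$, the
inequalities of Jensen and Markov, and the lemmas of Fatou and Borel--Cantelli.
\item We obtain a smaller constant, assume only that $P_0$ is continuous, and
show that continuity cannot be dropped.
\end{enumerate}

\paragraph{Related work}
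The copula update is due to \citet{hahn2018}. The closest earlier argument,
besides that of \citet{nagler2025}, is by \citet{fong2023}, who bound the
deviation after finitely many steps with the inequality of
\citet{hoeffding1963} and \citet{azuma1967}. They also note, in their
Section 4.2, that the updates can be driven by iid uniform variables.
\citet{garelli2024} study when the convergence holds in total variation.

Several pieces of our proof are old. The shift identity is the classical
expression of an indicator through fractional parts. That a centered Bernoulli
variable is a difference of two dependent uniforms is also a case of the
characterization by \citet{mao2019}. Treating an average of dependent sums by
convexity is a device of \citet[Section 5]{hoeffding1963}. Combining exponential
tails with Borel--Cantelli is standard \citep[see, e.g.,][]{estrada2023}, and
our grid argument is the one from the Glivenko--Cantelli theorem. The step for
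which we know no precedent is to apply the shift along the whole resampling
path, reducing its analysis to independent sums.

\section{Background}

The training set, of size $n\ge1$, and the feature value are fixed and omitted
from the notation. Distributions are identified with their cumulative
distribution functions (CDFs), and $P^{-1}(u)=\inf\{y:P(y)\ge u\}$.

\subsection{Gaussian copula updates}

Fix $\beta>1/2$ and $\rho\in(-1,1)$, and let
$a_k=2^\beta(n+k)^{-\beta}\in(0,1]$. This is the learning rate
$\alpha_{n+k-1}$ of \citet{nagler2025}. For $k\ge1$, their scheme draws
$y_{n+k}\sim P_{k-1}$ and sets
\begin{equation}\label{eq:update}
P_k(y)=(1-a_k)P_{k-1}(y)+a_kH_\rho\bigl(P_{k-1}(y),P_{k-1}(y_{n+k})\bigr),
\end{equation}
where $\Phi$ is the standard normal CDF and
\[
H_\rho(u,v)=\Phi\left(\frac{\Phi^{-1}(u)-\rho\,\Phi^{-1}(v)}
{\sqrt{1-\rho^2}}\right),\qquad H_\rho(0,v)=0,\quad H_\rho(1,v)=1.
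\]
The empirical CDF of the draws is
$F_N(y)=N^{-1}\sum_{k=1}^N\ind\{y_{n+k}\le y\}$.

\subsection{Sampling by inversion}

Suppose $P_0$ is continuous. Only the law of the draws matters, so we may take
$y_{n+k}=P_{k-1}^{-1}(U_k)$, with $U=(U_1,U_2,\dots)$ iid uniform on $(0,1)$.
For $0<v<1$, the map $H_\rho(\cdot,v)$ is a continuous CDF on $[0,1]$. By
induction, each $P_{k-1}$ is therefore a continuous CDF determined by
$U_1,\dots,U_{k-1}$, and $P_{k-1}(y_{n+k})=U_k$. With the notation
$H_1(u,v)=\ind\{v\le u\}$, we have
\begin{align}
P_k(y)-P_{k-1}(y)&=a_k\bigl[H_\rho(P_{k-1}(y),U_k)-P_{k-1}(y)\bigr],
\label{eq:increment}\\
\ind\{y_{n+k}\le y\}-P_{k-1}(y)&=H_1(P_{k-1}(y),U_k)-P_{k-1}(y).
\label{eq:indicator}
\end{align}

\section{Martingale posteriors from independent sums}

\subsection{A shift identity}

Let $W$ be uniform on $(0,1)$ and $u\in[0,1]$. Subtracting $u$ modulo one gives
$W'=W-u+\ind\{W\le u\}$. This moves $(0,u]$ onto $(1-u,1]$ and $(u,1)$ onto
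$(0,1-u)$, so $W'$ is uniform as well, and
\begin{equation}\label{eq:shift}
\ind\{W\le u\}-u=W'-W.
\end{equation}
The law of the left side depends on $u$, but neither marginal law on the right
does. Hence $u$ may depend on the past in any way. Since $H_\rho$ is a
conditional expectation of such an indicator, the identity handles
\eqref{eq:increment} and \eqref{eq:indicator} at once.

\begin{proposition}\label{prop:key}
Let $\tau\in(-1,1]$, let each $u_k\in[0,1]$ be a measurable function of
$U_1,\dots,U_{k-1}$, and let $c_k$ be constants with $\sum_kc_k^2\le V$, where
$0<V<\infty$. Then $T=\sum_{k\ge1}c_k[H_\tau(u_k,U_k)-u_k]$ converges in $L^2$,
and
\[
\Pr(|T|>\epsilon)\le2\exp\left(-\frac{3\epsilon^2}{2V}\right)
\qquad\text{for all }\epsilon>0.
\]
\end{proposition}

The proof is in Appendix~\ref{app:key}.

\subsection{Theoretical properties}

The next statement contains Propositions 3.2 and 3.3 of \citet{nagler2025}.
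There, the limit is constructed for absolutely continuous $P_0$, and the bound
lacks the $3$ in the denominator.

\begin{proposition}\label{prop:main}
Let $P_0$ be continuous and $\beta>1/2$. There is a random continuous CDF
$P_\infty$ such that, almost surely,
\[
\lim_{N\to\infty}P_N(y)=P_\infty(y)=\lim_{N\to\infty}F_N(y)
\qquad\text{for all }y\in\R.
\]
For each $y\in\R$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|P_\infty(y)-P_0(y)|\le
\sqrt{\frac{2^{1+2\beta}\log(2/\delta)}{3(2\beta-1)}}\;n^{-\beta+1/2}.
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:main}, applies Proposition~\ref{prop:key} to the
updates made after step $M$. The case $M=0$ is \eqref{eq:main}, and summing the
same bound over $M$ gives almost sure convergence.

Asymptotic exchangeability is the starting point of \citet{nagler2025}, their
Proposition 3.1. Our proof does not use it. It is known to follow from
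convergence of the predictive distributions
\citep[see][Example 1]{garelli2024}, and Appendix~\ref{app:cor} checks this
directly.

\begin{corollary}\label{cor:exch}
Under the same assumptions, $(y_{n+N+1},y_{n+N+2},\dots)$ converges in
distribution, as $N\to\infty$, to a sequence that is iid with CDF $P_\infty$
conditionally on $P_\infty$, and hence exchangeable.
\end{corollary}

\subsection{The role of continuity}

The appendix of \citet{nagler2025} starts from an arbitrary $P_0$, but its use
of the probability integral transform requires continuity. Without continuity,
the bound can fail.

Take $0<\rho<1$, $1/2<\beta\le1$, $n\ge2$, and $P_0$ uniform on $\{0,1\}$. Write
$q_k=P_k(0)$. For $0<q\le1/2$, we have $H_\rho(q,1)=0$ and
$H_\rho(q,q)\le1/2$. Thus \eqref{eq:update} gives $0<q_k\le1/2$ by induction,
and
\[
\E q_k=\E\bigl[(1-a_k)q_{k-1}+a_kq_{k-1}H_\rho(q_{k-1},q_{k-1})\bigr]
\le(1-a_k/2)\,\E q_{k-1}.
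\]
Since $\sum_ka_k=\infty$, we get $q_k\to0$ in $L^1$. The limiting deviation from
$P_0(0)$ is therefore $1/2$, however large $n$ is.

Atoms are harmless if the update is instead \emph{defined} by
\eqref{eq:increment}, with labels still drawn by inversion. Then
$P_k=G_k\circ P_0$, where $G_k$ is the chain started from the uniform
distribution on $[0,1]$, and \eqref{eq:indicator} remains valid. Applying
Proposition~\ref{prop:main} to $G_k$ at the point $P_0(y)$ gives all its
conclusions for arbitrary $P_0$, except continuity of $P_\infty$.

\section{Discussion}

The shortest earlier route known to us avoids the time-uniform inequality by
passing to the limit in the finite-horizon bound used by \citet{fong2023}. It
still needs the results in the middle column below, where the numbers refer to
\citet{berti2004}.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Claim & Earlier route & Use of Proposition~\ref{prop:key}\\
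\midrule
Tail bound & Azuma--Hoeffding inequality & $c_k=a_k$\\
$P_N(y)$ converges & martingale convergence (Lemma 2.1)
 & $c_k=a_k\ind\{k>M\}$\\
The limit is a CDF & stable convergence (Lemma 2.4) & the same, on a grid\\
$F_N$ has this limit & martingale strong law (Theorem 2.2)
 & $c_k=\ind\{k\le N\}/N$\\
\bottomrule
\end{tabular}
\end{center}

If those four results are granted, the earlier route takes only a few lines.
The simplification is that none of them has to be quoted or reproved. The
identity \eqref{eq:shift} does their work, without upcrossings, stopping times,
maximal inequalities, or Hoeffding's lemma.

\paragraph{Limitations}
The constant in \eqref{eq:main} is not optimal. Given the past, the $k$th
increment lies in an interval of length $a_k$, so the lemma of
\citet{hoeffding1963} would replace the $3$ by $4$. Also, the Borel--Cantelli
step uses the polynomial decay of the learning rate. It covers every
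$\beta>1/2$, but not every schedule to which martingale convergence applies.

\appendix

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

Let $Z_1,Z_2,\dots$ be iid standard normal and independent of $U$. Set
\[
W_k=\Phi\bigl(\tau\,\Phi^{-1}(U_k)+\sqrt{1-\tau^2}\,Z_k\bigr),\qquad
W_k'=W_k-u_k+\ind\{W_k\le u_k\}.
\]
Given $(U_j,Z_j)_{j<k}$, the shift $u_k$ and all earlier $W_j,W_j'$ are fixed,
while $W_k$ is uniform. Then so is $W_k'$. Hence each of the sequences $(W_k)$
and $(W_k')$ is iid uniform, and each of
\[
S_N=\sum_{k\le N}c_k(1-2W_k),\qquad S_N'=\sum_{k\le N}c_k(2W_k'-1)
\]
is a weighted sum of independent uniforms on $[-1,1]$.

By construction, $\Pr(W_k\le u_k\mid U)=H_\tau(u_k,U_k)$, also for $\tau=1$. So
by \eqref{eq:shift}, the $N$th partial sum of $T$ is
\[
T_N=\E\left[\frac{S_N+S_N'}{2}\,\middle|\,U\right].
\]
Both $S_N$ and $S_N'$ converge in $L^2$ by orthogonality, and therefore so does
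$T_N$. For $\lambda\in\R$, Jensen's inequality gives
\[
\E e^{\lambda T_N}\le\frac{\E e^{\lambda S_N}+\E e^{\lambda S_N'}}{2}
=\prod_{k\le N}\frac{\sinh(\lambda c_k)}{\lambda c_k}\le e^{\lambda^2V/6}.
\]
Here $\sinh(s)/s=\sum_{j\ge0}s^{2j}/(2j+1)!\le e^{s^2/6}$, because
$(2j+1)!\ge6^jj!$. By Fatou's lemma along an almost surely convergent
subsequence, the same bound holds for $T$. Markov's inequality with
$\lambda=\pm3\epsilon/V$ finishes the proof. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\paragraph{Convergence and concentration}
For $M\ge0$,
\[
\sum_{k>M}a_k^2\le2^{2\beta}\int_M^\infty(n+s)^{-2\beta}\,ds
=\frac{2^{2\beta}(n+M)^{1-2\beta}}{2\beta-1}=:V_M.
\]
Let $t\in\R$ be a measurable function of $U_1,\dots,U_m$, constant if $m=0$. For
$M\ge m$, apply Proposition~\ref{prop:key} with $\tau=\rho$, taking
$(c_k,u_k)=(a_k,P_{k-1}(t))$ for $k>M$ and $(0,0)$ otherwise. By
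\eqref{eq:increment}, the partial sums are $P_N(t)-P_M(t)$ for $N\ge M$. So
$P_N(t)$ has an $L^2$ limit $L(t)$, and
\begin{equation}\label{eq:tail}
\Pr\bigl(|L(t)-P_M(t)|>\epsilon\bigr)
\le2\exp\left(-\frac{3\epsilon^2}{2V_M}\right),\qquad M\ge m.
\end{equation}
Since $\beta>1/2$, the right side is summable in $M$ for each $\epsilon>0$. By
Borel--Cantelli, $P_M(t)\to L(t)$ almost surely. The choice $m=M=0$, $t=y$, and
$\epsilon=\sqrt{2V_0\log(2/\delta)/3}$ gives \eqref{eq:main} for the limit
$L(y)$.

\paragraph{The limit is a CDF}
Fix integers $m\ge0$ and $r\ge2$, and put $t_j=P_m^{-1}(j/r)$ for $0<j<r$. Then
$P_m(t_j)=j/r$, so monotonicity gives
\[
\|P_N-P_m\|_\infty\le1/r+\max_j|P_N(t_j)-P_m(t_j)|.
\]
Thus $D=\limsup_{N,N'\to\infty}\|P_N-P_{N'}\|_\infty$ is almost surely at most
$2/r+2\max_j|L(t_j)-P_m(t_j)|$. By \eqref{eq:tail},
\[
\Pr(D>4/r)\le2r\exp\left(-\frac{3}{2r^2V_m}\right).
\]
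Letting $m\to\infty$ and then $r\to\infty$ shows that $D=0$ almost surely. The
continuous CDFs $P_N$ therefore converge uniformly. Their limit $P_\infty$ is a
continuous CDF, and $P_\infty(y)=L(y)$ almost surely for each $y$.

\paragraph{The empirical distribution}
Apply Proposition~\ref{prop:key} with $\tau=1$, $u_k=P_{k-1}(y)$, and
$c_k=\ind\{k\le N\}/N$. By \eqref{eq:indicator},
\[
\Pr\left(\Bigl|F_N(y)-\frac1N\sum_{k=1}^NP_{k-1}(y)\Bigr|>\epsilon\right)
\le2e^{-3N\epsilon^2/2}.
\]
This is summable in $N$, and the average of the $P_{k-1}(y)$ tends to
$P_\infty(y)$. Hence, almost surely, $F_N(y)\to P_\infty(y)$ for all rational
$y$. Monotonicity of $F_N$ and continuity of $P_\infty$ extend this to all
$y\in\R$. \qed

\section{Proof of Corollary~\ref{cor:exch}}\label{app:cor}

Fix $t_1,\dots,t_r\in\R$. For $j\le r$, the values $P_{N+j-1}(t_j)$ and
$P_N(t_j)$ differ by at most $ra_{N+1}$, and $U_{N+j}$ is independent of this
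pair. So the event $\{y_{n+N+j}\le t_j\}=\{U_{N+j}\le P_{N+j-1}(t_j)\}$ differs
from $\{U_{N+j}\le P_N(t_j)\}$ on a set of probability at most $ra_{N+1}$.
Conditioning on $U_1,\dots,U_N$ gives
\[
\Bigl|\Pr(y_{n+N+j}\le t_j\text{ for all }j\le r)
-\E\prod_{j=1}^rP_N(t_j)\Bigr|\le r^2a_{N+1}\to0.
\]
By Proposition~\ref{prop:main} and bounded convergence, the expectation tends to
$\E\prod_jP_\infty(t_j)$. All finite-dimensional distributions thus converge to
those of the stated sequence. \qed

\end{document}
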